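# The Lead Time of Fault Signal Estimation with Redundant Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far ahead a stable linear time-invariant estimator must look to reconstruct the voltage and current at a fault in an infinite-dimensional electrical network. Selvaratnam, Moreschini, Das, Parisini and Sandberg bound the network admittance above, and its sensing block below, by exponentials of rate $\tau$. A lead time of $3\tau$ follows when there are as many sensor ports as fault ports. With more sensor ports and $\tau>0$, we show that the worst-case threshold is $(2r+3)\tau$, where $r$ counts the unknown port voltages. Every longer lead time is achievable, after an arbitrarily small exponential weighting, but the threshold itself need not be. For bounded, strictly passive networks with $n_4$ fault ports, the threshold is $(n_4+1)\tau$. In both cases, the worst-case noise gain diverges at the threshold, and its upper growth exponent is exactly Littlewood's exponent for the spherical derivative of polynomials.

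## I. Introduction

A fault locator cannot describe an event until the evidence has reached its sensors. To reconstruct the fault signals up to time $t$, it needs a record extending to some later time $t+T$. This *lead time* $T$ dictates how long a faulted network must be observed, so it is valuable to know which $T$ a network model guarantees.

The localisation method of [1] reconstructs the fault signals by inverting a block $\underline Y$ of the admittance matrix. It assumes that $\|Y(s)\|$ and $1/\sigma_{\min}(\underline Y(s))$ grow no faster than $e^{\tau\mathrm{Re}(s)}$, and arrives at $T=3\tau$. Redundant sensors make $\underline Y$ tall, and are handled there by the Moore–Penrose pseudoinverse. However, the pseudoinverse of a tall transfer function is generally not analytic, so its growth does not bound any lead time. We therefore ask what lead time these assumptions do guarantee, and at what cost in noise amplification.

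Let $r$ be the number of columns of $\underline Y$. For tall $\underline Y$, $\tau>0$, and linear time-invariant (LTI) estimators that are stable on a slightly smaller half-plane, we prove that:

- *i)* every $T>(2r+3)\tau$ is achieved by an explicit estimator, whereas $T=(2r+3)\tau$ is impossible for some networks;
- *ii)* at distance $\varepsilon$ above this threshold, the gain is at most $\varepsilon^{-\lambda+o(1)}$, where $\lambda$ is Littlewood's exponent, and one network attains this rate along a sequence $\varepsilon\to0$;
- *iii)* both statements hold for bounded, strictly passive networks, with threshold $(n_4+1)\tau$.

A case study, rational in $s$ and one delay, comes arbitrarily close to the passive threshold. In particular, a three-phase fault observed at four sensor ports can require $3.5\tau$. Extra sensors never slow down a given network. They do allow the assumptions to be met by networks that are harder to invert.

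For finite-dimensional systems, delayed inversion goes back to Sain and Massey [2]. Our question is closer to the corona theorem [3] and to Wolff's problem of ideals: if bounded analytic functions satisfy $|h|\le\|f\|$, for which $p$ does $gf=h^p$ have a bounded analytic solution? Every $p>2$ suffices, Rao's construction [4] excludes $p<2$, and Treil [5] excluded $p=2$. The closest positive result is [6]. For a single column, it yields the achievability in *i)*, and its proof gives a gain of order $1/\varepsilon$. Holloway and Trent [7] extend Wolff's cubic condition to matrices. The matrix corona bound $\delta^{-r-1}\log(1/\delta)$, due to Trent and refined in [8], already suggests a factor $r+1$, and Treil's lower bounds [9] also use $(r+1)\times r$ matrices.

The counterexample in [5] is free to choose $h$, whereas here $h$ is a prescribed pure delay. This restriction calls for a new counterexample, and it lowers the gain exponent from $1$ to $\lambda<1/2$. Our estimator uses the exterior-algebra $\bar\partial$ method of Hörmander [10] (see [11] for matrices), and the role of level curves goes back to [3]. The connection to Littlewood's problem appears to be new.

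Section II formulates the problem. Section III constructs the estimator, and Section IV the worst-case networks. Section V analyses the case study, and Section VI concludes.

### A. Nomenclature

*1) Sets and numbers:* The imaginary unit is $\hat\jmath$, and $x:=\mathrm{Re}(s)$ throughout. Let $\mathbb C^+_\beta:=\{s\mid x>\beta\}$ and $\mathbb C^+:=\mathbb C^+_0$. The open disc with centre $a$ and radius $\rho$ is $D(a,\rho)$, and $\mathbb D:=D(0,1)$. Area measure is $\mathrm dA$. Positive constants $c,C$ may change between lines, but never depend on $s$, $n$ or $\varepsilon$.

*2) Linear algebra:* Norms are Euclidean or induced. Singular values $\sigma_k$ are in decreasing order, and $e_k$ is the $k$th unit vector. For $H$ of full column rank, $H^\dagger=(H^*H)^{-1}H^*$.

*3) Functions:* A *transfer function* is an analytic matrix function with $H(\bar s)=\overline{H(s)}$. The spherical derivative of a scalar function is $f^\#:=|f'|/(1+|f|^2)$.

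**Definition 1 (Littlewood's exponent [12]).** With the supremum taken over complex polynomials, let
$$\Lambda_n:=\sup_{\deg f\le n}\int_{\mathbb D}f^\#\,\mathrm dA,\qquad \lambda:=\limsup_{n\to\infty}\frac{\log\Lambda_n}{\log n}.$$

Taking $f(z)=z$ gives $\Lambda_n>2$, and Cauchy–Schwarz gives $\Lambda_n\le\pi\sqrt n$. The only deeper fact used in our proofs is Eremenko's theorem [13] that $\lambda>0$. Lewis and Wu [14] proved $\lambda<1/2$. Beliaev and Smirnov [15] identified $\lambda$ with a constant of conformal mapping that Carleson and Jones [16] conjectured to be $1/4$.

## II. Problem Formulation

### A. Network modelling

As in [1], the network has four vector ports, of dimensions $n_1,\dots,n_4\ge1$. They are connected to a voltage source, a current source, the sensors and the fault, respectively. Currents and voltages satisfy $i=Y(s)v$, where $Y=[Y_{jk}]_{j,k=1}^4$. The known signal is $u:=(v_1,i_2,v_3,i_3)$, and the target is $(v_4,i_4)$. Define
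$$\underline Y:=\begin{bmatrix}Y_{22}&Y_{24}\\Y_{32}&Y_{34}\end{bmatrix},\qquad r:=n_2+n_4 .$$
Dependence on the candidate fault location is suppressed until Remark 2.

**Assumption 1 (Growth and redundancy).** The dimensions satisfy $n_3>n_4$, and the rates $\tau_1,\tau_2\ge0$ satisfy $\tau_1+\tau_2>0$. The admittance $Y$ is a transfer function on $\mathbb C^+$, and for some $M,M'>0$,
$$\forall s\in\mathbb C^+,\qquad \|Y(s)\|\le Me^{\tau_1x},\qquad \sigma_r(\underline Y(s))\ge M'e^{-\tau_2x}.$$

For $\tau_1=\tau_2=\tau$, these are the bounds of [1, Assumptions 2 and 6], after a real shift of $s$. Separating the two rates also covers the following class.

**Assumption 2 (Strict passivity).** In addition, $\tau_1=0$, and $Y+Y^*\succeq c\mathbf I$ on $\mathbb C^+$ for some $c>0$.

Our examples are built from the $(k+1)\times k$ matrix $F_k[p,q]$, which has $q$ on the diagonal, $-p$ immediately below it, and zeros elsewhere. It satisfies
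$$\tfrac1k\max\{|p|,|q|\}\le\sigma_k(F_k[p,q])\le\|F_k[p,q]\|\le|p|+|q|.\tag{1}$$
To obtain the lower bound, invert the first $k$ rows by a finite geometric series if $|q|\ge|p|$, and the last $k$ rows otherwise.

Given a bounded $n_3\times n_4$ transfer function $F$, let $\mathcal N[F]$ be the network with $Y_{34}=Y_{43}^\top=F$, diagonal blocks $\gamma\mathbf I$ for some $\gamma>\sup\|F\|$, and all other blocks zero. It is reciprocal. If $\sigma_{n_4}(F)\ge ce^{-\tau_2x}$, it satisfies Assumptions 1 and 2.

*Case Study 1 (Precursor and wavefront):* Fix $\tau>0$ and an integer $N\ge1$. Let $n_3=n_4+1$, and consider $\mathcal N[F_{n_4}[p,q]]$ with
$$p(s)=\frac1{(1+s)^N},\qquad q(s)=\Big(\frac1{1+s}-e^{-\tau s/N}\Big)^N.$$
Each factor of $q$ combines an immediate low-pass path with a delayed path of unlimited bandwidth. Since $\max\{|p|,|q|\}\ge2^{-N}e^{-\tau x}$, both assumptions hold with $\tau_2=\tau$.

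### B. Lead time

Fix any $\beta>0$.

**Definition 2 (Estimator and gain).** An *estimator* is a transfer function $\Theta$ on $\mathbb C^+_\beta$ such that $(v_4,i_4)=\Theta(s)u$ whenever $i=Y(s)v$. Its *gain at lead time* $T\geq0$ is
$$\sup_{s\in\mathbb C_\beta^+}e^{-Tx}\|\Theta(s)\|.$$
Let $\Gamma(T)$ be the infimum of this gain over all estimators. The lead time $T$ is *achievable* if $\Gamma(T)<\infty$.

The function $\Gamma$ is non-increasing. If an estimator has finite gain $\Gamma_0$, then $e^{-Ts}\Theta$ is causal by the Paley–Wiener theorem. Hence signals starting from rest satisfy
$$\|e^{-\beta\cdot}(v_4,i_4)\|_{\mathcal L_2[0,t]}\le\Gamma_0e^{\beta T}\|e^{-\beta\cdot}u\|_{\mathcal L_2[0,t+T]},\tag{2}$$
and the same bound relates estimation error to measurement noise.

By the algebra of [1, Theorem 1], any transfer function $G$ with $G\underline Y=\mathbf I$ yields the estimator
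$$\Theta=\begin{bmatrix}0&0&0&0\\Y_{41}&0&Y_{43}&0\end{bmatrix}-\begin{bmatrix}0&\mathbf I\\Y_{42}&Y_{44}\end{bmatrix}G\begin{bmatrix}Y_{21}&-\mathbf I&Y_{23}&0\\Y_{31}&0&Y_{33}&-\mathbf I\end{bmatrix},\tag{3}$$
for which $\|\Theta\|\le\|Y\|+(1+\|Y\|)^2\|G\|$.

*Remark 1 (The pseudoinverse):* The proof of [1, Theorem 2] treats (3) as analytic with $G=\underline Y^\dagger$. This is correct when $n_3=n_4$, which includes the case study there. In general, $\underline Y\,\underline Y^\dagger$ is Hermitian, so it is analytic only if it is constant. Thus $\underline Y^\dagger$ is not analytic when the range of $\underline Y(s)$ varies with $s$.

**Problem 1 (Guaranteed lead time).** Find all $T$ that are achievable for every network satisfying Assumption 1, and likewise under Assumptions 1 and 2.

**Problem 2 (Noise amplification).** Find the worst-case growth exponent of $\Gamma(T)$ as $T$ decreases to the threshold in Problem 1.

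## III. Estimator construction

We correct the pseudoinverse by a term that annihilates $\underline Y$ and restores analyticity.

### A. Algebraic analysis

**Lemma 1.** Let $H$ be analytic and tall, with linearly independent columns $h_1,\dots,h_r$ at every point. Let $\omega:=f\,h_1\wedge\dots\wedge h_r$, where $f$ is scalar, analytic and zero-free. Define
$$Ky:=\omega\wedge y,\qquad W:=(\bar\partial H^\dagger)K^*/\|\omega\|^2.$$
Then $K$ is analytic, $KH=0$, $\|K\|\le\|\omega\|$, and
$$WK=\bar\partial H^\dagger,\qquad\|W\|\le\|H^\dagger\|\,\|\omega'\|/\|\omega\|^2 .$$

*Proof:* Let $\Pi:=\mathbf I-HH^\dagger$. Since $\|\omega\wedge y\|=\|\omega\|\|\Pi y\|$, we have $K^*K=\|\omega\|^2\Pi$. Differentiation gives
$$\bar\partial H^\dagger=(H^*H)^{-1}(H')^*\Pi=H^\dagger(\Pi H'H^\dagger)^*,$$
so $WK=\bar\partial H^\dagger$.

It remains to show that $\|\Pi H'H^\dagger\|\le\|\omega'\|/\|\omega\|$. Neither side changes when $H$ is multiplied on the right by a constant invertible matrix. We may therefore assume the $h_j$ are orthonormal at the point considered. There, $\omega'$ is the orthogonal sum of a multiple of $\omega$ and the terms $f\,h_1\wedge\dots\wedge\Pi h_j'\wedge\dots\wedge h_r$. Hence $\|\omega'\|^2\ge\|\omega\|^2\sum_j\|\Pi h_j'\|^2$, which suffices. ∎

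### B. Analytic correction

**Proposition 1 (Left inversion).** Let $H$ be a tall transfer function on $\mathbb C^+$ with $r$ columns and $\sigma_r(H)\ge1$. Suppose that
$$c_0\le e^{-\kappa_0x}\sqrt{\det H^*H}\le C_0e^{\kappa x}\tag{4}$$
on $\mathbb C^+$, for some $c_0,C_0>0$, $\kappa_0\in\mathbb R$ and $\kappa\ge0$. Let $\lambda'>\lambda$. For every $\varepsilon\in(0,1]$, there is a transfer function $G$ on $\mathbb C^+_\beta$ with
$$GH=\mathbf I,\qquad\|G(s)\|\le C\varepsilon^{-\lambda'}e^{(\kappa+\varepsilon)x}.$$

*Proof:* Apply Lemma 1 with $f=e^{-\kappa_0s}/c_0$, so that $1\le\|\omega\|\le Ce^{\kappa x}$. Each coordinate $\omega_I$ of $\omega$ satisfies $1+|\omega_I|^2\le2\|\omega\|^2$. Therefore
$$\|W\|\le2\sum_I\omega_I^\# .$$

For integers $l\ge0$, let $R_l:=2^{l-1}\beta$. Consider a square $\mathcal Q$ of side $R_l$ spanning the strip $R_l\le x\le2R_l$, with centre $s_0$. The function $\tilde\omega(z):=\omega_I(s_0+R_lz)$ is analytic and bounded by $e^{C2^l}$ for $|z|<3/2$. It thus has a Taylor polynomial $\varphi$ of degree at most $C2^l$ with $|\tilde\omega-\varphi|\le1$ and $|\tilde\omega'-\varphi'|\le1$ on $\mathbb D$. It follows that $\tilde\omega^\#\le3(\varphi^\#+1)$ on $\mathbb D$. Since $\mathcal Q\subset D(s_0,R_l)$ and $\Lambda_n\le Cn^{\lambda'}$,
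$$\int_{\mathcal Q}\|W\|\,\mathrm dA\le CR_l2^{l\lambda'}.\tag{5}$$

On $\mathbb C^+_{\beta/2}$, define
$$X(s):=\frac1\pi\int_{\mathbb C^+_{\beta/2}}\frac{e^{-\varepsilon\zeta}W(\zeta)}{s-\zeta}\,\frac{2\,\mathrm{Re}(\zeta)}{s+\bar\zeta}\,\mathrm dA(\zeta),\qquad G:=H^\dagger-e^{\varepsilon s}XK.\tag{6}$$
The integral converges locally uniformly, by the smoothness of $W$ and the summation over squares below. Its last factor is analytic in $s$ and equals $1$ at $s=\zeta$. Hence $\bar\partial X=e^{-\varepsilon s}W$, and $G$ is analytic by Lemma 1 and Weyl's lemma. It inherits conjugate symmetry from $H$, and $GH=\mathbf I$ because $KH=0$.

Put $\tilde G:=e^{-(\kappa+\varepsilon)s}G$, so that $\|\tilde G\|\le1+C\|X\|$. For $x\ge\beta$, averaging over $D(s,\beta/2)$ gives
$$\|\tilde G(s)\|\le1+C\int_{\mathbb C^+_{\beta/2}}\frac{e^{-\varepsilon\mathrm{Re}(\zeta)}\|W(\zeta)\|\,\mathrm{Re}(\zeta)}{(\beta+|s-\zeta|)\,|s+\bar\zeta|}\,\mathrm dA(\zeta).$$
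Tile strip $l$ by squares indexed by $j\in\mathbb Z$, with square $0$ centred at the height of $s$. On square $j$,
$$|s+\bar\zeta|\ge c(1+|j|)R_l,\qquad \beta+|s-\zeta|\ge c(1+|j|).$$
By (5), $\|\tilde G\|\le1+C\sum_lR_l2^{l\lambda'}e^{-\varepsilon R_l}$, so $\tilde G$ is bounded on $\mathbb C_\beta^+$.

On the line $x=\beta$, the second estimate improves to $\beta+|s-\zeta|\ge c(1+|j|)R_l$. There,
$$\|\tilde G(s)\|\le1+C\sum_{l\geq 0}2^{l\lambda'}e^{-\varepsilon R_l}\le C\varepsilon^{-\lambda'}.$$
The maximum principle for bounded functions extends this bound to $\mathbb C^+_\beta$. ∎

Define the two thresholds
$$T^\star:=(r+2)\tau_1+(r+1)\tau_2,\qquad T^\star_{\rm p}:=(n_4+1)\tau_2 .$$

**Theorem 1 (Achievable lead times).** Let $\lambda'>\lambda$. Under Assumption 1,
$$\forall\varepsilon\in(0,1],\qquad\Gamma(T^\star+\varepsilon)\le C\varepsilon^{-\lambda'}.$$
If Assumption 2 also holds, the same is true with $T^\star_{\rm p}$ in place of $T^\star$.

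*Proof:* Let $H:=e^{\tau_2s}\underline Y/M'$. Whenever (4) holds, Proposition 1 and (3) give
$$\Gamma(2\tau_1+\tau_2+\kappa+\varepsilon)\le C\varepsilon^{-\lambda'}.\tag{7}$$
All singular values of $H$ lie between $1$ and $Ce^{(\tau_1+\tau_2)x}$. Thus (4) holds with $\kappa_0=0$ and $\kappa=r(\tau_1+\tau_2)$, which proves the first claim.

Under Assumption 2, $\sigma_{n_2}(\underline Y)\ge\sigma_{n_2}(Y_{22})\ge c$. The $n_2$ largest singular values of $H$ are then comparable to $e^{\tau_2x}$. Hence (4) holds with $\kappa_0=n_2\tau_2$ and $\kappa=n_4\tau_2$. ∎

Bound (7) also identifies benign networks. If $\det\underline Y^*\underline Y$ is comparable to a single exponential in $x$, then $\kappa=0$, and every $T>2\tau_1+\tau_2$ is achievable.

*Remark 2 (Dependence on location):* Suppose $Y(s;d)$ is continuous and satisfies Assumption 1 uniformly in the candidate location $d$. Then $W$ is continuous in $(s,d)$, and (5) is uniform in $d$. Dominated convergence over the squares shows that (6) is continuous in $(s,d)$. The resulting estimator can therefore replace the pseudoinverse in the localisation method of [1].

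## IV. Worst-case networks

To show that Theorem 1 is sharp, we turn nearly extremal polynomials for $\Lambda_n$ into a network. Throughout this section, $n$ is sufficiently large.

### A. Extremal polynomials

The first step extracts zeros around which a polynomial is almost linear, on discs of large total radius.

**Lemma 2.** There exist a polynomial $\varphi$ of degree at most $n$, and a non-empty set $\mathcal Z\subset\mathbb D$ of its simple zeros, such that the numbers $\nu_a:=1/\varphi'(a)$, $a\in\mathcal Z$, satisfy
$$n^{-2}\le|\nu_a|\le1,\qquad\sum_{a\in\mathcal Z}|\nu_a|\ge\frac{c\Lambda_n}{\log^2n},$$
and
$$\forall z\in D(a,|\nu_a|),\qquad\tfrac12|z-a|\le|\nu_a\varphi(z)|\le\tfrac32|z-a|.\tag{8}$$
In particular, the discs $D(a,|\nu_a|/2)$ are disjoint.

*Proof:* For any polynomial $f$,
$$\int_{\mathbb D}f^\#\mathrm dA=\int_0^\infty\frac{2t^2}{(1+t^2)^2}\int_{\mathbb D\cap\{|f/t|<1\}}|f'/t|\,\mathrm dA\,\mathrm dt .$$
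The weight in $t$ has integral $\pi/2<2$. Hence some $f$ of degree at most $n$ satisfies
$$\int_U|f'|\,\mathrm dA\ge\Lambda_n/2,\qquad U:=\{z\in\mathbb D\mid|f(z)|<1\}.$$
Since $\int_{3\mathbb D}f^\#\mathrm dA\le3\Lambda_n$, the coarea formula gives $t\in(1,2)$ such that $\mathcal C:=\{|f|=t\}$ has length at most $15\Lambda_n$ inside $3\mathbb D$. Let $\delta(z):=\min\{1,\operatorname{dist}(z,\mathcal C)\}$. For $z\in U$, we have $|f|\le2$ on $D(z,\delta(z))$.

Suppose $z\in U$ and $\rho/2\le\delta(z)<\rho\le1$. Let $b$ be a point of $\mathcal C$ nearest to $z$. Every circle about $b$ of radius less than $\delta(z)$ meets $\{|f|<t\}$. By the maximum principle, it also meets $\{|f|\ge t\}$, and so it meets $\mathcal C$. Thus $\mathcal C\cap D(z,2\rho)$ has length at least $\rho/2$. By Fubini's theorem, the set of such $z$ has area at most $C\rho\Lambda_n$. Summing over dyadic $\rho$, with $\rho_0:=n^{-3/2}$,
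$$\operatorname{area}(U\cap\{\delta<\rho_0\})\le C\rho_0\Lambda_n,\qquad\int_{U\cap\{\delta\ge\rho_0\}}\frac{\mathrm dA}{\delta}\le C\Lambda_n\log n .$$

Now $\int_U|f'|^2\mathrm dA\le\pi n$. By Cauchy–Schwarz, the region $\delta<\rho_0$ contributes $o(\Lambda_n)$ to $\int_U|f'|\,\mathrm dA$. Let $L:=C_1\log n$, with $C_1$ a large constant. The region where $\delta\ge\rho_0$ and $\delta|f'|<1/L$ then contributes at most $\Lambda_n/8$. The remaining set $U'\subseteq U$ therefore satisfies
$$\frac{\Lambda_n}4\le\int_{U'}|f'|\,\mathrm dA=\int_{\mathbb D}\ \sum_{a\in U',\,f(a)=w}\frac1{|f'(a)|}\,\mathrm dA(w).$$
Choose $w$ for which the sum is at least $\Lambda_n/(4\pi)$. Set $\mathcal Z:=U'\cap f^{-1}(w)$ and $\varphi:=32L^2(f-w)$. This gives the bound on $\sum|\nu_a|$.

For $a\in\mathcal Z$, we have $1/L\le\delta(a)|f'(a)|\le2$, so
$$n^{-2}\le\frac{\delta(a)}{64L^2}\le|\nu_a|\le\frac{\delta(a)}{32L}.$$
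Cauchy's estimate gives $|f''|\le16/\delta(a)^2$ on $D(a,\delta(a)/2)$. Hence $|f'-f'(a)|\le|f'(a)|/2$ on $D(a,|\nu_a|)$, and integration yields (8). ∎

### B. A single obstruction

Suppose a row $g=(g_1,\dots,g_{k+1})$ satisfies $gF_k[p,q]=h\,e_k^\top$. Multiplying the $j$th equation by $p^{j-1}q^{k-j}$ and summing gives
$$g_1q^k-g_{k+1}p^k=h\,p^{k-1}.\tag{9}$$
This identity prescribes the poles of $g_1/p^k$. We choose $q$ so that their contributions to a contour integral do not cancel. Fix $k\ge1$, and put
$$\varepsilon_n:=\frac1{n\log n},\qquad h_n(s):=e^{-(k+1+\varepsilon_n)s}.$$

**Lemma 3.** There exist functions $p_n,q_n$, independent of $\beta$, with the following properties.

1. Both $p_n-1$ and $q_n-e^{-s}$ are strictly proper complex rational functions, bounded by $2$ on $\overline{\mathbb C^+}$.
2. On $\overline{\mathbb C^+}$, $\max\{|p_n|,|q_n|\}\ge e^{-x}/2$.
3. If $n\ge n_0(\beta)$, and analytic functions $g_1,g_{k+1}$ solve (9) on $\mathbb C^+_\beta$ for $(p_n,q_n,h_n)$, then
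$$\sup_{\mathbb C_\beta^+}|g_1|\ge\frac{c\Lambda_n}{\log^5n}-C.\tag{10}$$

*Proof:* *Step 1: Transfer to the half-plane.* Take $\varphi$ and $\mathcal Z$ from Lemma 2, and let $m:=\deg\varphi$. Fix $a_0\in\mathcal Z$, and define
$$z_0:=a_0+\nu_{a_0}/4,\qquad z(s):=z_0+n^{-4}e^{s/(3m)},\qquad R:=3m\log n.$$
If $0\le x\le R$, then $|z(s)-z_0|\le n^{-3}\le|\nu_{a_0}|/8$. By (8),
$$1/16\le|\varphi(z(s))|\le1\qquad(0\le x\le R).\tag{11}$$

From now on, $a$ ranges over $\mathcal Z\setminus\{a_0\}$, so that $|\nu_a|/2\le|a-z_0|\le3$. Put
$$s_a:=3m\operatorname{Log}\big(n^4(a-z_0)\big),\qquad\ell_a:=\frac{3m|\nu_a|}{|a-z_0|},\qquad D_a:=D(s_a,\ell_a/100).$$
Then $z(s_a)=a$, and
$$R\le\mathrm{Re}(s_a)\le5R,\qquad|\mathrm{Im}(s_a)|\le R,\qquad m|\nu_a|\le\ell_a\le6m.$$
The map $z(\cdot)$ sends $\overline{D_a}$ into $\overline{D(a,|\nu_a|/50)}$. The closed discs $\overline{D_a}$ are therefore disjoint, and $|\varphi(z(s))|\le3/100$ on them.

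The function $e^{-s/3}\varphi(z(s))$ is a polynomial in $w=e^{-s/(3m)}$ with non-zero constant term. By (11), it factors on $|w|\le1$ as $O(w)b(w)$, where $1/16\le|O|\le1$ and $b$ is a finite Blaschke product with $b(0)\ne0$. As a function of $s$, $b(w)$ is inner, extends analytically across the imaginary axis, and has a non-zero limit as $s\to+\infty$. It thus has no singular factor, and is a Blaschke product on $\mathbb C^+$.

Let $B$ be a finite partial product, normalised by $B(\infty)=1$, and put $\psi:=e^{s/3}B$. With sufficiently many factors,
$$|\psi(s)|\ge|\varphi(z(s))|\ \text{ on }\overline{\mathbb C^+},\qquad|\psi(s)|\le32|\varphi(z(s))|<1\ \text{ on each }\overline{D_a}.\tag{12}$$
Each $s_a$ is then a simple zero of $\psi$, and $\mu_a:=1/\psi'(s_a)$ satisfies $\ell_a/32\le|\mu_a|\le\ell_a$.

*Step 2: The pair.* Let $\chi(s):=R/(s+R)^2$. Choose unimodular $\alpha_a$ such that $\alpha_a^2\mu_a\chi(s_a)e^{-\varepsilon_ns_a}>0$, and define
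$$S(s):=\sum_a\frac{\alpha_a\mu_a^2}{(s-s_a)^2}.$$
Let $\mathcal U$ be the union of the discs $D(s_a,\ell_a/200)$. It has area at most $CR^2$. Any $s\notin\bigcup D_a$ is at distance at least $mn^{-2}/200$ from it, so
$$|S(s)|\le C\int_{\mathcal U}\frac{\mathrm dA(\zeta)}{|s-\zeta|^2}\le C\log n .$$
Choose $\eta:=c/\log n$ so that $|\eta S|\le1/2$ outside $\bigcup D_a$. Set
$$P:=\psi^3,\qquad Q:=1+\eta PS,$$
$$p_n:=e^{-s}P=B^3,\qquad q_n:=e^{-s}Q=e^{-s}+\eta B^3S.$$
The product $PS$ is analytic on $\overline{\mathbb C^+}$. By (12) and the maximum principle, $|\eta PS|\le1/2$ on each $D_a$. Clause 1 follows. Moreover, $|Q|\ge1/2$ wherever $|P|\le1$, which proves Clause 2.

*Step 3: Residues.* Dividing (9) by $p_n^kq_n^k$ shows that
$$\frac{g_1}{p_n^k}-\frac{e^{-\varepsilon_ns}}{PQ^k}$$
is analytic at the zeros of $P$ in $\mathbb C_\beta^+$. At each such zero, $PS$ vanishes, and
$$\frac1{PQ^k}=\frac1P-k\eta S+\binom{k+1}2\eta^2PS^2+O(1).$$
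The function $PS^2$ has a simple pole at each $s_a$, with residue $\alpha_a^2\mu_a$. It is analytic at the other zeros of $P$. Consequently, the only singularities of
$$\Xi:=\frac{g_1}{p_n^k}-e^{-\varepsilon_ns}\Big(\frac1P-k\eta S\Big)$$
in $\mathbb C^+_\beta$ are simple poles at the $s_a$, with residues $\binom{k+1}2\eta^2\alpha_a^2\mu_ae^{-\varepsilon_ns_a}$.

We may assume $g_1$ is bounded. Then $\Xi$ is bounded near infinity, because $p_n\to1$. For $n\ge n_0(\beta)$, the line $x=2\beta$ lies to the left of every $D_a$, and within the strip in (11). On that line, $|\Xi|\le C(1+\sup|g_1|)$ by (11) and (12), while $|\chi|$ has integral at most $\pi$. Applying the residue theorem to $\chi\Xi$ gives
$$C(1+\sup|g_1|)\ge\eta^2\sum_a|\mu_a|\,|\chi(s_a)|\,e^{-\varepsilon_n\mathrm{Re}(s_a)}.$$
Here $|\mu_a|\ge m|\nu_a|/32$, $|\chi(s_a)|\ge1/(37R)$ and $\varepsilon_n\mathrm{Re}(s_a)\le15$. The right side is therefore at least $c\sum_{a\ne a_0}|\nu_a|/\log^3n$. Lemma 2 now yields (10). ∎

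### C. Composition

Placing the obstructions in widely separated frequency bands produces one pair that contains them all.

**Lemma 4.** There exist bounded scalar transfer functions $p,q$ on $\mathbb C^+$ with $\max\{|p|,|q|\}\ge e^{-x}/4$, such that the following holds. For every $\beta>0$ and $n\ge n_0(\beta)$, all analytic solutions of (9) on $\mathbb C^+_\beta$ for $(p,q,h_n)$ satisfy (10).

*Proof:* Pairs are measured in the maximum norm. Let $E_1,E_2,\dots$ list the pairs $(p_n-1,\,q_n-e^{-s})$, each infinitely often, and let $E_{-j}(s):=\overline{E_j(\bar s)}$. Choose $\rho_j=\rho_{-j}\ge|j|$ such that $|E_j(s)|\le2^{-|j|-2}$ for $|s|\ge\rho_j$.

Next choose $y_j=-y_{-j}\in2\pi\mathbb Z$, and write $\Delta_j:=\mathbb C^+\cap D(\hat\jmath y_j,\rho_j)$. We require $|y_j|\ge2\rho_j$, and
$$\forall l\ne j,\ \forall s\in\Delta_j,\qquad|E_l(s-\hat\jmath y_l)|\le2^{-|l|-3}e^{-\rho_j}.$$
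This can be arranged by induction on $|j|$. Each stage imposes finitely many conditions, all of which hold when $|y_j|$ is large. Define
$$(p,q)(s):=(1,e^{-s})+\sum_{j\ne0}E_j(s-\hat\jmath y_j).$$
The series converges locally uniformly to a conjugate-symmetric pair bounded by $4$. Outside $\bigcup\Delta_j$, we have $|p|\ge1/2$. On $\Delta_j$, the terms with $l\neq j$ total at most $e^{-\rho_j}/4\le e^{-x}/4$. Clause 2 of Lemma 3 thus gives the stated lower bound.

Now fix $n$, and a solution of (9) with $g_1$ bounded. Let $j\to+\infty$ through the indices that list the $n$th pair. Then $(p,q)(\cdot+\hat\jmath y_j)\to(p_n,q_n)$ locally uniformly. Translation changes $h_n$ only by a unimodular constant, which we absorb into $g_1$ and $g_{k+1}$.

By Montel's theorem, the translates of $g_1$ have a locally uniformly convergent subsequence. By (9), those of $g_{k+1}$ then converge away from the finitely many zeros of $p_n$, and hence everywhere by the maximum principle. The limits solve (9) for $(p_n,q_n,h_n)$, so Lemma 3 applies. ∎

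Together with Theorem 1, the next result solves Problems 1 and 2.

**Theorem 2 (Sharp threshold and exponent).** Fix port dimensions with $n_3>n_4$, and rates $\tau_1,\tau_2\ge0$ with $\tau_1+\tau_2>0$. There is a network satisfying Assumption 1 such that, for every $\beta>0$,
$$\Gamma(T^\star)=\infty,\qquad\limsup_{\varepsilon\downarrow0}\frac{\log\Gamma(T^\star+\varepsilon)}{\log(1/\varepsilon)}=\lambda.\tag{13}$$
If $\tau_1=0$, there is also a reciprocal network satisfying Assumptions 1 and 2 for which (13) holds with $T^\star_{\rm p}$ in place of $T^\star$.

*Proof:* Rescale time so that $\tau_1+\tau_2=1$. Then $T^\star=r+1+\tau_1$. Take $p,q$ from Lemma 4 with $k=r$, and let $F$ be $F_r[p,q]$, padded below with zeros to $n_2+n_3$ rows. Set
$$\underline Y:=e^{\tau_1s}F,\qquad Y_{44}:=e^{\tau_1s}\mathbf I,\qquad Y_{21}:=e^{\tau_1s}e_1e_1^\top,$$
and let the remaining blocks be zero. Assumption 1 holds by (1).

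Consider an estimator with finite gain $\Gamma_0$ at lead time $T^\star+\varepsilon_n$, and take its row for the last entry of $i_4$. Let $\theta$ be the part of this row acting on $(i_2,i_3)$, and $\theta_0$ the coefficient of the first entry of $v_1$. Varying $(v_2,v_4)$, and then $v_1$, in Definition 2 gives
$$\theta F=e_r^\top,\qquad\theta_0+e^{\tau_1s}\theta_1=0 .$$
The first identity shows that $g:=h_n\theta$ satisfies (9). The second shows that $|g_1|\le\Gamma_0$. By Lemma 4,
$$\Gamma(T^\star+\varepsilon_n)\ge\frac{c\Lambda_n}{\log^5n}-C .$$
Since $\lambda>0$ and $\log(1/\varepsilon_n)\sim\log n$, the upper limit in (13) is at least $\lambda$. Theorem 1 gives the reverse inequality. Finally, $\Gamma(T^\star)=\infty$, because $\Gamma$ is non-increasing and the values $\Gamma(T^\star+\varepsilon_n)$ are unbounded.

For the passive case, use $\mathcal N[F]$, where $F$ is $F_{n_4}[p,q]$ padded to $n_3$ rows. Take the estimator's row for the last entry of $v_4$, and let $\theta$ be the part acting on $i_3$. Then $\theta F=e_{n_4}^\top$. With $k=n_4$, the row $h_n\theta$ satisfies (9), and is bounded by the gain at lead time $T^\star_{\rm p}+\varepsilon_n$. The rest of the argument is unchanged. ∎

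## V. Analysis of the case study

The networks of Theorem 2 are infinite sums. The passive threshold can nevertheless be approached by networks that are rational in $s$ and one delay.

**Proposition 2.** In Case Study 1, no lead time below $(n_4+1-1/N)\tau$ is achievable, for any $\beta>0$.

*Proof:* Let $k:=n_4$ and $J:=(k+1)N-1$. Define the vector $a(z)$ by
$$a_j(z):=(1-z)^{-jN}\sum_{l=0}^{jN-1}\binom Jl(z-1)^l,\qquad1\le j\le k.$$
With $a_0:=0$, each $(1-z)^Na_j-a_{j-1}$ is a polynomial of degree less than $N$. By the binomial theorem, so is $a_k-z^J(1-z)^{-kN}$. Replace $a$ by its Taylor polynomial of degree $J-1$. Then
$$F_k[1,(1-z)^N]\,a(z)=b(z)+z^J\tilde b(z)$$
for polynomial vectors $b,\tilde b$ with $\deg b<N$. Also,
$$a_k(0)=(-1)^{kN-1}\binom{J-1}{kN-1}\ne0.$$
Substituting $z=(1+s)e^{-\tau s/N}$ gives
$$Y_{34}(s)\,a(z)=(1+s)^{-N}\big(b(z)+z^J\tilde b(z)\big).\tag{14}$$

Suppose $T<J\tau/N$, and choose $0<t_0<\min\{\tau/N,\ J\tau/N-T\}$. Let $\xi(t):=\xi_0(t)\cos(\Omega t)$, where $\xi_0\ne0$ is smooth and supported in $(0,t_0)$. Set $v_1=v_2=v_3=0$. Let $v_4$ be the response of $a(z)$ to $\xi$, which is a finite combination of delayed derivatives of $\xi$. On $[0,t_0]$, its last entry is $a_k(0)\xi$, whose $\mathcal L_2$ norm has a positive limit as $\Omega\to\infty$.

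The only non-zero known signal is $i_3$. The second term of (14) does not affect it before time $J\tau/N$. The first term produces a fixed combination of delayed copies of $\xi$, filtered by $(1+s)^{-j}$ with $j\ge1$. These tend to zero in $\mathcal L_2$ as $\Omega\to\infty$. Hence (2) fails at $t=t_0$ for every finite gain. ∎

For $n_4=3$ and $N=2$, this network satisfies the growth bounds of [1] with parameter $\tau$, yet requires a lead time of at least $3.5\tau$. No other choice of left inverse can therefore restore the value $3\tau$.

## VI. Concluding Remarks

Under the growth bounds of [1], a single redundant sensor port moves the worst-case lead time from at most $3\tau$ to $(2r+3)\tau$, and this threshold is not attained. For bounded, strictly passive networks, the threshold is $(n_4+1)\tau$. Above either threshold, (3) and (6) provide an estimator whose gain exponent is optimal in the worst case. That exponent equals Littlewood's, so its numerical value is a classical open problem, with conjectured answer $1/4$.

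These results concern exact LTI reconstruction of arbitrary fault signals. A known fault impedance restricts those signals, and may permit faster estimation. We also do not claim that the networks of Theorem 2 can be built from finitely many line segments. It remains to determine whether networks made only of resistors and lossy Telegrapher lines can approach the passive threshold.
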